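# Prediction Sets and Reject Option: The Exact Convex Calibration Dimension at Every Threshold via Smoothed Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain classifier may output a set of labels, or it may abstain. In both cases, the optimal decision compares the label probabilities with a threshold $\theta$. We ask how many real outputs a model needs in order to learn this decision consistently by minimising a convex loss. With $n$ labels, the best published upper bounds for the reject option are $\lceil\log_2 n\rceil$ when $\theta\ge 1/2$, and $n-1$ otherwise.

We prove that the answer to both problems is exactly $\min\{n-1,\;2\lceil 1/\theta\rceil-2\}$, for every $n\ge2$ and every $\theta\in(0,1)$. The difficult thresholds are $\theta=1/k$, where the dimension jumps. We construct one convex loss with $2k-2$ outputs that serves all thresholds $\theta\ge 1/k$, including the endpoint, with a square-root excess risk bound. The Borsuk–Ulam theorem gives the matching lower bound.

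## Highlights

- **Exact Dimension:** One formula covers prediction sets and the reject option, for all thresholds and numbers of labels.
- **Critical Thresholds:** At $\theta=1/3,1/4,\dots$, no more outputs are needed than at slightly larger thresholds.
- **One Loss for Many Decisions:** The threshold can be chosen anywhere in $[1/k,1)$ after training.
- **Explicit Guarantees:** Decoding is a linear program followed by an acceptance test, and comes with an excess risk bound.

## 1. Introduction

Discrete losses are hard to minimise, so classifiers are usually trained with a convex surrogate. The model outputs a vector in $\mathbb R^d$, which is then converted into a decision. The smallest $d$ for which this can be done consistently is the *convex calibration dimension* of the problem (Ramaswamy & Agarwal, 2016). For ordinary classification with $n$ labels it is $n-1$, as many outputs as it takes to estimate the whole label distribution.

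Abstention changes the picture. Ramaswamy, Tewari and Agarwal (2015) showed that $\lceil\log_2 n\rceil$ outputs suffice if a rejection costs at most half as much as an error, and they left larger costs as a future direction. Finocchiaro, Frongillo and Waggoner (2020) proved lower bounds for this problem within the restricted class of embeddings. The general lower bounds of Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021) examine the optimal decisions near a single distribution. Such bounds have recently given the order of the dimension for the $F_1$ and Jaccard losses (Zhang, 2026a, 2026b), but they leave a large gap for the reject option. Nueve et al. (2024) obtain low dimension in another way, by restricting the distributions.

Our main contribution is the exact dimension, both for the reject option and for size-penalised prediction sets. The upper bound starts from a simple observation: a label of probability above $1/k$ must be one of the quantiles at levels $1/k,\dots,(k-1)/k$. We spend two outputs on each quantile, one to locate it and one to measure its probability. The obstacle is that a label of probability barely above $1/k$ can fit almost exactly between two levels, and the measurement then degenerates. We overcome this by coupling neighbouring quantiles in a way that preserves convexity and adds no outputs.

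Several ingredients are classical. The quantile loss is due to Koenker and Bassett (1978), and learning a smoothing scale jointly with a location goes back to Huber (1981). Finding a few candidates for the frequent items and then counting them is the strategy of Misra and Gries (1982). Our lower bound is a variant of the van Kampen–Flores argument (see Matoušek, 2003).

Sections 2 and 3 define the problem. Section 4 constructs the surrogate, and Section 5 analyses it and derives the main result. Examples and conclusions follow. The appendices contain two supporting proofs and an extension to label-dependent thresholds.

## 2. Prediction sets and reject option

Let $\mathbf Y=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta_n$ be the set of distributions on $\mathbf Y$. We think of $p\in\Delta_n$ as the conditional distribution of the label $Y$ given an object. Fix $\theta\in(0,1)$.

**Prediction sets.** The decision is a set $\Gamma\subseteq\mathbf Y$, with loss

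$$\ell^{\rm set}_\theta(\Gamma,y)=\mathbf 1\{y\notin\Gamma\}+\theta|\Gamma|.$$

A set is optimal exactly when it contains every label with $p_y>\theta$ and no label with $p_y<\theta$. This is the class-selective rejection rule of Ha (1997). Sets of this form also minimise expected size at a given coverage (Sadinle, Lei & Wasserman, 2019).

**Reject option.** The decision is a label $i$ or a rejection $\circledR$, with loss

$$\ell^{\rm rej}_\theta(i,y)=\mathbf 1\{i\ne y\},\qquad \ell^{\rm rej}_\theta(\circledR,y)=1-\theta.$$

Rejection is optimal exactly when $\max_y p_y\le\theta$. A label $i$ is optimal exactly when $p_i=\max_y p_y\ge\theta$ (Chow, 1970).

The *regret* of a decision under $p$ is its expected loss minus the smallest expected loss.

## 3. A Brief Introduction to Calibrated Surrogates

A convex surrogate of dimension $d$ consists of a convex set $W\subseteq\mathbb R^d$ and convex functions $L_y:W\to[0,\infty)$, one for each label. We write

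$$L(w;p)=\sum_y p_yL_y(w),\qquad L^*(p)=\inf_{w\in W}L(w;p).$$

A *link* $\psi$ maps $W$ to the decisions. The pair $(L,\psi)$ is *calibrated* for a loss $\ell$ if, for every $p\in\Delta_n$,

$$\inf\{L(w;p):\psi(w)\text{ is not optimal under }p\}>L^*(p).$$

In words, every sequence that minimises the surrogate eventually gives optimal decisions. Calibration is equivalent to consistency over all data distributions (Ramaswamy & Agarwal, 2016). The smallest dimension of a calibrated convex surrogate is denoted $\operatorname{CCdim}(\ell)$.

Estimating $p_1,\dots,p_{n-1}$ with the squared loss shows that $\operatorname{CCdim}(\ell)\le n-1$ for every loss with finitely many decisions.

## 4. Smoothed Quantiles as probability estimators

Fix an integer $k\ge2$, and put

$$m=k-1,\qquad N=n+1,\qquad \delta=\frac1{64kN^2},\qquad W=\Big([0,N]\times\big[\tfrac18,\tfrac38\big]\Big)^{m}.$$

A point $w\in W$ consists of $m$ pairs $w_j=(s_j,z_j)$. Here $s_j$ is the position of a *cut* on the label axis, and $z_j$ is its smoothing width. The $m$ cuts will divide the probability mass into $k$ *bins* of nearly equal mass.

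### Penalties

Write $x_+=\max\{x,0\}$. For a pair $(s,z)$, and for $t\in\{i\pm\frac14:i\in\mathbf Y\}$, define

$$u=s^2+\frac{1/4-z}{\delta},\qquad b=16u_+,\qquad a_t=\Big(u-(s-t)^2+\frac1{64}\Big)_+,$$

$$R=8\delta u_+^2,\qquad h_t=\frac\delta2a_t^2 .$$

The function $u$ is convex and $u-(s-t)^2$ is affine, so $R$ and $h_t$ are convex. Their gradients are

$$\nabla R=b\,(2\delta s,\,-1),\qquad \nabla h_t=a_t\,(2\delta t,\,-1).\tag{1}$$

The penalty $R$ resists widths below the parabola $z=\frac14+\delta s^2$. Above the parabola, $h_t$ is positive only on a small cap near $s=t$. Each label is exempt from its own two caps:

$$H_y^+=\sum_{i\ne y}h_{i+1/4},\qquad H_y^-=\sum_{i\ne y}h_{i-1/4}.$$

### The surrogate

An *allocation* is a vector $\lambda$ with $0=\lambda_0\le\lambda_1\le\dots\le\lambda_m\le\lambda_k=1$. It places a share $\lambda_j$ of a label to the left of cut $j$, and a share $\mu_r=\lambda_r-\lambda_{r-1}$ in bin $r\in\{1,\dots,k\}$. Define

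$$\Phi_y(w,\lambda)=\sum_{j=1}^m\Big[\lambda_j(s_j-y)+z_j\lambda_j(1-\lambda_j)+\mu_jH_y^+(w_j)+\mu_{j+1}H_y^-(w_j)\Big],$$

$$L_y(w)=\max_\lambda\Phi_y(w,\lambda)+\sum_{j=1}^m\Big[R(w_j)-\frac jk s_j+N\Big].\tag{2}$$

The shares $\mu_r$ are nonnegative, so $\Phi_y$ is convex in $w$ for every allocation. Hence $L_y$ is convex on $\mathbb R^{2m}$. It is nonnegative on $W$, as one sees by taking $\lambda_1=\dots=\lambda_m=0$.

When all $z_j>0$, the function $\Phi_y$ is strongly concave in $\lambda$. We denote its unique maximiser by $\lambda(y)$ and the corresponding shares by $\mu_r(y)$, suppressing $w$. By Danskin's theorem, $L_y$ is continuously differentiable there, and its gradient is obtained by holding $\lambda=\lambda(y)$ fixed in (2).

### The link

Given $w$, let $q\in\Delta_n$ minimise $\|\nabla L(w;q)\|_\infty$, where the gradient is with respect to $w$. This is a linear program, and we take the solution of least Euclidean norm. Most coordinates of $q$ are not determined by $w$, so we need a test for which ones to trust. Put

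$$G_{ij}=\lambda_j(i)\big(1-\lambda_j(i)\big)+\mu_j(i)\,a_{i+1/4}(w_j)+\mu_{j+1}(i)\,a_{i-1/4}(w_j).$$

The estimate $q_i$ is *accepted* if $\max_jG_{ij}\ge1/(512k)$. Let $\hat p_i=q_i$ if it is accepted, and $\hat p_i=0$ otherwise. For $\theta\ge1/k$, the two links are

$$\psi^{\rm set}(w)=\{i:\hat p_i>\theta\},\qquad
\psi^{\rm rej}(w)=\begin{cases}\arg\max_i\hat p_i&\text{if }\max_i\hat p_i>\theta,\\ \circledR&\text{otherwise,}\end{cases}\tag{3}$$

with ties going to the smallest label.

## 5. Error of the Accepted Estimates

We show that when the gradient is small, accepted estimates are accurate and every label of probability noticeably above $1/k$ is accepted.

### 5.1. Cuts and Bins

Let $i_j=\lfloor s_j+\frac12\rfloor$ be the integer nearest to cut $j$, with $i_0=-\infty$ and $i_k=+\infty$. Call $w\in W$ *regular* if $u(w_j)\le1/32$ for all $j$.

At a regular point, $a_t(w_j)\le3/64<1/16$, and $a_t(w_j)>0$ implies $|s_j-t|<1/4$. Thus at most one cap is active at cut $j$, and it belongs to the label $i_j$. In particular, $H_y^\pm(w_j)\le\delta/512$. At most four such terms multiply $\lambda_j$ in $\Phi_y$, so

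$$\frac{\partial\Phi_y}{\partial\lambda_j}=s_j-y+z_j(1-2\lambda_j)+e_{jy},\qquad|e_{jy}|\le\delta.\tag{4}$$

Suppose that $\mu_r(y)>0$. If $r\le m$, then $\lambda_r(y)$ can be lowered, so (4) is nonnegative for $j=r$. Since $z_r+\delta<\frac12$, this gives $y<s_r+\frac12$. If $r\ge2$, then $\lambda_{r-1}(y)$ can be raised, which similarly gives $y>s_{r-1}-\frac12$. Therefore, at a regular point,

$$\mu_r(y)>0\quad\Longrightarrow\quad i_{r-1}\le y\le i_r.\tag{5}$$

Now fix $p\in\Delta_n$. For $0\le j\le k$, define

$$F_j=\sum_yp_y\lambda_j(y),\qquad K_j=\sum_yp_y\lambda_j(y)\big(1-\lambda_j(y)\big)\le\tfrac14,$$

and for $1\le j\le m$, define

$$Z_j=b(w_j)+\sum_yp_y\sum_{i\ne y}\Big[\mu_j(y)\,a_{i+1/4}(w_j)+\mu_{j+1}(y)\,a_{i-1/4}(w_j)\Big].$$

The mass of bin $r$ is $F_r-F_{r-1}$. By (1), at every $w\in W$,

$$\frac{\partial L(w;p)}{\partial z_j}=K_j-Z_j,\qquad
\frac{\partial L(w;p)}{\partial s_j}=F_j-\frac jk+S_j,\qquad 0\le S_j\le2\delta NZ_j\le\frac{Z_j}{2k}.\tag{6}$$

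For the rest of Section 5.1 and in Section 5.2, assume that

$$\eta:=\|\nabla L(w;p)\|_\infty\le\frac1{16k}.\tag{7}$$

Then $b(w_j)\le Z_j\le K_j+\eta\le\frac12$, so $w$ is regular. Moreover, (6) gives

$$\Big|F_j-\frac jk\Big|\le\frac{K_j}{2k}+2\eta\le\min\Big\{\frac{K_j}4+2\eta,\ \frac1{4k}\Big\},\tag{8}$$

which also holds trivially for $j=0$ and $j=k$.

Every bin therefore has mass at least $1/(2k)$. By (5), it follows that $1\le i_1\le\dots\le i_m\le n$. Applying (5) again,

$$\lambda_j(y)=1\ \text{ if }y<i_j,\qquad\lambda_j(y)=0\ \text{ if }y>i_j.\tag{9}$$

Only the label $i_j$ can be divided by cut $j$. Writing $\lambda=\lambda_j(i_j)$, the law of total probability gives

$$F_j=\mathbb P(Y<i_j)+p_{i_j}\lambda,\qquad K_j=p_{i_j}\lambda(1-\lambda).\tag{10}$$

The first identity splits a known total into a certain part and one undecided part. Hallberg Szabadváry et al. (2025) use the same decomposition to find the error rate of singleton conformal predictions.

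### 5.2. Accuracy and Acceptance

**Proposition 1.** *Under (7), every accepted estimate satisfies $|q_i-p_i|\le1536k\eta$.*

*Proof.* Put $c=q-p$. The definition of $q$ gives $\|\sum_yc_y\nabla L_y(w)\|_\infty\le2\eta$. Let $D_j=\sum_yc_y\lambda_j(y)$ and $D=\max_j|D_j|$. Since $\sum_yc_y=0$, we have $D_0=D_k=0$, and the terms of (2) that are common to all labels cancel.

Fix $j\in\{1,\dots,m\}$, and write $i=i_j$ and $a^\pm=a_{i\pm1/4}(w_j)$. Recall that $a^++a^-\le1/16$. By (1) and (9),

$$\sum_yc_y\frac{\partial L_y}{\partial z_j}=c_iG_{ij}-a^+(D_j-D_{j-1})-a^-(D_{j+1}-D_j),$$

so

$$|c_i|G_{ij}\le D/8+2\eta.\tag{11}$$

Similarly,

$$\sum_yc_y\frac{\partial L_y}{\partial s_j}=D_j+2\delta\big(i+\tfrac14\big)a^+\big(D_j-D_{j-1}-c_i\mu_j(i)\big)+2\delta\big(i-\tfrac14\big)a^-\big(D_{j+1}-D_j-c_i\mu_{j+1}(i)\big).$$

Using $2\delta N\le\frac14$ and (11), we obtain

$$|D_j|\le2\eta+\tfrac14\big(D/8+|c_i|G_{ij}\big)\le\tfrac52\eta+D/16.$$

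Maximising over $j$ gives $D\le8\eta/3$, and then (11) gives $|c_{i_j}|G_{i_jj}\le3\eta$ for every $j$. Finally, $G_{ij}=0$ whenever $i\ne i_j$. An accepted label is therefore equal to $i_j$ for some $j$ with $G_{i_jj}\ge1/(512k)$, and the bound follows. ∎

The next result is where the caps are needed. The acceptance test has a fixed positive cutoff, yet at a stationary point it is passed by every label with $p_i>1/k$, however small the excess.

**Proposition 2.** *Under (7), if $p_i>1/k+32\eta$, then $q_i$ is accepted.*

*Proof.* Let $j/k$ be a multiple of $1/k$ nearest to the midpoint of $[\mathbb P(Y<i),\mathbb P(Y\le i)]$, and put

$$v^-=\frac jk-\mathbb P(Y<i),\qquad v^+=\mathbb P(Y\le i)-\frac jk.$$

Then $v^-+v^+=p_i$ and $v^\pm\ge(p_i-1/k)/2>16\eta$. In particular, $1\le j\le m$.

*Step 1: cut $j$ divides label $i$.* By (8) and (10), the number $j/k$ is within $2\eta$ of the interval $[\mathbb P(Y<i_j),\mathbb P(Y\le i_j)]$. Since $v^\pm>2\eta$, we have $i_j=i$. Write $\lambda=\lambda_j(i)$. The same two equations give

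$$v^+\le\tfrac54p_i(1-\lambda)+2\eta,\qquad v^-\le\tfrac54p_i\lambda+2\eta.$$

As $2\eta<v^\pm/8$, it follows that

$$v^+\le2p_i(1-\lambda),\qquad v^-\le2p_i\lambda.\tag{12}$$

Hence $0<\lambda<1$.

*Step 2: the other labels in the adjacent bins.* Let

$$I^+=\sum_{y\ne i}p_y\mu_j(y),\qquad I^-=\sum_{y\ne i}p_y\mu_{j+1}(y).$$

We claim that

$$\mu_j(i)>0,\qquad\mu_{j+1}(i)>0,\qquad I^+\le2v^+,\qquad I^-\le2v^-.\tag{13}$$

If $i_{j-1}=i$, then by (5) bin $j$ contains only label $i$. The bin has positive mass, so $\mu_j(i)>0$ and $I^+=0$.

Otherwise $i_{j-1}<i$. Then (9) gives $\mu_j(i)=\lambda>0$ and $I^+=\mathbb P(Y<i)-F_{j-1}$. Also $K_{j-1}\le I^+$, because any share of label $i_{j-1}$ to the right of cut $j-1$ lies in bin $j$ (and $K_0=0$). By (8),

$$I^+\le\frac1k-v^-+\frac{I^+}4+2\eta\le v^++\frac{I^+}4,$$

where the last inequality uses $v^-+v^+>1/k+32\eta$. Thus $I^+\le2v^+$.

The other side is analogous. If $i_{j+1}=i$, then $\mu_{j+1}(i)>0$ and $I^-=0$. Otherwise $\mu_{j+1}(i)=1-\lambda>0$ and $K_{j+1}\le I^-=F_{j+1}-\mathbb P(Y\le i)$, so (8) gives $I^-\le v^-+I^-/4$. This proves (13).

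*Step 3: the test is passed.* By (13), $\lambda_j(i)$ can be moved in both directions, so the derivative (4) vanishes:

$$s_j-i=z_j(2\lambda-1)-e_{ji}.\tag{14}$$

If $\min\{\lambda,1-\lambda\}\ge1/(32k)$, then $G_{ij}\ge\lambda(1-\lambda)\ge1/(64k)$, and we are done.

Suppose next that $1-\lambda<1/(32k)\le1/64$, and write $a^\pm=a_{i\pm1/4}(w_j)$. By (14) we have $s_j>i$, so $a^-=0$ and $Z_j=b(w_j)+I^+a^+$. Using (6), (10), (12) and (13),

$$b(w_j)\ge K_j-\eta-I^+a^+\ge\Big(\frac\lambda2-\frac1{16}-\frac18\Big)v^+>0.$$

Thus $0<u(w_j)\le1/32$, which gives $|z_j-\frac14|=\delta\,|s_j^2-u(w_j)|\le\delta N^2\le1/128$. By (14),

$$\Big|s_j-i-\frac14\Big|\le\frac1{128}+2z_j(1-\lambda)+\delta<\frac1{16}.$$

Consequently $a^+>\frac1{64}-\frac1{256}>\frac1{128}$. Bin $j$ has mass at least $1/(2k)$, and $I^+\le4(1-\lambda)<1/(8k)$, so $\mu_j(i)\ge p_i\mu_j(i)\ge1/(4k)$. Therefore

$$G_{ij}\ge\mu_j(i)\,a^+\ge\frac1{512k}.$$

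Finally, suppose that $\lambda<1/(32k)$. Now (14) gives $s_j<i$, so $a^+=0$ and $b(w_j)\ge\big(\frac{1-\lambda}2-\frac3{16}\big)v^->0$. The same estimates give $|s_j-i+\frac14|<\frac1{16}$, $a^->\frac1{128}$ and $\mu_{j+1}(i)\ge1/(4k)$. Hence $G_{ij}\ge1/(512k)$ in this case too. ∎

### 5.3. Excess Risk

Let $\theta\ge1/k$ and $\xi=1536k\eta$. Under (7), Propositions 1 and 2 leave two possibilities for each label. Either it is accepted and $|\hat p_i-p_i|\le\xi$, or $\hat p_i=0$ and $p_i\le\theta+\xi$.

A label that $\psi^{\rm set}$ wrongly includes or excludes therefore has $|p_i-\theta|\le\xi$, so the regret of $\psi^{\rm set}(w)$ is at most $n\xi$. If $\psi^{\rm rej}$ rejects, its regret is at most $\xi$. If it outputs $i$, its regret is

$$\max\{\theta,\max_yp_y\}-p_i\le\hat p_i+\xi-p_i\le2\xi.$$

If (7) fails, then $n\xi>n$, which exceeds any regret. Thus, for all $w\in W$ and $p\in\Delta_n$, both links have regret at most $1536kn\,\|\nabla L(w;p)\|_\infty$.

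Appendix A shows that there is a constant $\beta$, depending only on $n$ and $k$, such that

$$\|\nabla L(w;p)\|_2^2\le2\beta\big(L(w;p)-L^*(p)\big).\tag{15}$$

Combining the two bounds gives the following.

**Proposition 3.** *Let $k\ge2$ and $C=1536kn\sqrt{2\beta}$. For every $\theta\in[1/k,1)$, $p\in\Delta_n$ and $w\in W$, each link in (3) has regret at most*

$$C\sqrt{L(w;p)-L^*(p)}.$$

*In particular, the surrogate (2), of dimension $2k-2$, is calibrated for both $\ell^{\rm set}_\theta$ and $\ell^{\rm rej}_\theta$.*

**Remark 1.** Taking expectations over the object and applying Jensen's inequality gives the same bound for excess risks. For every data distribution and every measurable model with values in $W$, the excess target risk is at most $C$ times the square root of the excess surrogate risk.

### 5.4. The Exact Dimension

To show that no output can be saved, we use the following obstruction, proved in Appendix B.1.

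**Proposition 4.** *Let $x\mapsto p(x)$ be a continuous map from the sphere $S^{d-1}$ to $\Delta_n$, with all $p(x)$ having the same support. Suppose that for every $x$, no decision is optimal under both $p(x)$ and $p(-x)$. Then $\operatorname{CCdim}(\ell)\ge d$.*

We can now state the main result.

**Proposition 5.** *For every $n\ge2$ and $\theta\in(0,1)$,*

$$\operatorname{CCdim}(\ell^{\rm set}_\theta)=\operatorname{CCdim}(\ell^{\rm rej}_\theta)=\min\big\{n-1,\ 2\lceil1/\theta\rceil-2\big\}.$$

*Proof.* Let $k=\lceil1/\theta\rceil$, $m=k-1$ and $d=\min\{n-1,2m\}$, so that $1/k\le\theta<1/m$. The upper bound follows from Proposition 3 and the general bound $n-1$.

For the lower bound, identify $S^{d-1}$ with the unit vectors in $\mathbb R^{d+1}$ whose coordinates sum to zero. Each such $x$ satisfies $\max x-\min x\ge2\rho$, where $\rho=1/(2\sqrt{d+1})$. Choose $T>0$ so large that

$$\frac1{m+ne^{-T\rho}}>\theta>e^{-2T\rho}.$$

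Let $p_y(x)$ be proportional to $e^{Tx_y}$ for $y\le d+1$, and zero for the other labels.

Fix $x$. Since $d+1\le2m+1$, at most $m$ coordinates lie strictly on each side of the median of $x$. Exchanging $x$ and $-x$ if necessary, we may assume that a largest coordinate $x_i$ exceeds the median by at least $\rho$. Then

$$p_i(x)\ge\frac1{m+ne^{-T\rho}}>\theta,\qquad p_i(-x)\le e^{-2T\rho}<\theta.$$

Every optimal set under $p(x)$ contains $i$, and no optimal set under $p(-x)$ does. For the reject option, an optimal decision under $p(x)$ is a label maximising $x_y$. An optimal decision under $p(-x)$ is either $\circledR$ or a label minimising $x_y$. Neither loss has a common optimal decision, so Proposition 4 applies. ∎

## 6. Numerical Examples

### 6.1. One Thousand Labels

Table 1 evaluates Proposition 5 for $n=1000$, next to the earlier upper bounds for the reject option.

| Threshold $\theta$ | Rejection cost | Earlier upper bound | Exact dimension |
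|---|---|---|---|
| 0.75 | 0.25 | 10 | 2 |
| 0.5 | 0.5 | 10 | 2 |
| 1/3 | 2/3 | 999 | 4 |
| 0.3 | 0.7 | 999 | 6 |
| 0.25 | 0.75 | 999 | 6 |
| 0.1 | 0.9 | 999 | 18 |
| 0.01 | 0.99 | 999 | 198 |

*Table 1: Number of outputs needed for consistent convex learning.*

### 6.2. Four Labels at a Critical Threshold

A small example shows why smoothing alone is not enough. Take $n=4$, $k=2$ and $\theta=1/2$, and delete the caps from (2). Consider

$$p^\varepsilon=\big(0,\tfrac12+\varepsilon,\tfrac12-\varepsilon,0\big),\qquad p'=\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big).$$

The only optimal decision is label 2 under $p^\varepsilon$, and rejection under $p'$.

As $\varepsilon\downarrow0$, the minimisers for $p^\varepsilon$ accumulate at a point $w^*$. By (8) and (10), labels 1 and 2 lie entirely to the left of the cut at $w^*$, and labels 3 and 4 entirely to its right. Without caps, labels on the same side have the same gradient, so $w^*$ also minimises the loss under $p'$. The minimisers for $p^\varepsilon$ must be linked to label 2, yet they come arbitrarily close to being optimal for $p'$. No link is calibrated.

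With the caps, label 1 pays a penalty near the limiting cut from which label 2 is exempt. This separates the two distributions.

## 7. Conclusions

We have determined the convex calibration dimension of size-penalised prediction sets and of classification with reject option. In terms of the rejection cost $\alpha=1-\theta$, it is $\min\{n-1,\ 2\lceil\alpha/(1-\alpha)\rceil\}$. At each critical threshold $1/k$, the dimension takes the lower of its two neighbouring values. The surrogate depends on $\theta$ only through $k$, so one trained model supports every threshold in $[1/k,1)$.

The result concerns the number of outputs, with risks compared against all measurable predictors. The constant in Proposition 3 is large and grows with $n$, and we have not tested the surrogate on data. Its behaviour over restricted model classes is not addressed here. For label-dependent thresholds, Appendix B.2 determines the dimension only within a factor of three.

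## Appendix A. More Details on the Surrogate

### A.1. Minimisers Are Stationary

Let $w$ minimise $L(\cdot\,;p)$ over the compact box $W$. We show that $\nabla L(w;p)=0$, even if $w$ is on the boundary.

If $z_j=3/8$, then $u(w_j)\le N^2-8kN^2<-1$, so $Z_j=0$. Optimality requires $K_j-Z_j\le0$, and hence $K_j=Z_j$. If $z_j<3/8$, optimality requires $Z_j\le K_j\le\frac14$. This excludes $z_j=1/8$, where $b(w_j)\ge2/\delta$, so $z_j$ is interior. In all cases $Z_j=K_j\le\frac14$. Thus the $z$-derivatives vanish, $w$ is regular, and $0\le S_j\le1/(8k)$.

By (6), optimality in $s_j$ gives

$$F_j\le\frac jk\ \text{ if }s_j>0,\qquad F_j\ge\frac jk-\frac1{8k}\ \text{ if }s_j<N.$$

Recall that $F_0=0$ and $F_k=1$. If some $s_j=N$, take the largest such $j$. Then $F_{j+1}>F_j$, so some label has a positive share in bin $j+1$. By (5) this label is at least $N$, which is impossible. If some $s_j=0$, take the smallest such $j$. Then $F_j>F_{j-1}$, and (5) produces a label that is at most $0$. Hence every $s_j$ is interior, and the $s$-derivatives vanish too.

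By convexity, $L^*(p)$ is therefore the minimum of $L(\cdot\,;p)$ over all of $\mathbb R^{2m}$.

### A.2. Proof of (15)

Consider the larger box $W'=([-1,N+1]\times[\frac1{16},\frac12])^m$. On $W'$, the function $\Phi_y$ is uniformly strongly concave in $\lambda$, and its $\lambda$-gradient is Lipschitz in $w$. Its maximiser over the fixed convex set of allocations is therefore Lipschitz in $w$. The $w$-gradient of $\Phi_y$ is Lipschitz in $(w,\lambda)$, and $\nabla R$ is Lipschitz on bounded sets. Hence $\nabla L_y$ is Lipschitz on $W'$.

Choose $\beta$ to exceed these Lipschitz constants and also $16B$, where $B=\max_{y,\,w\in W}\|\nabla L_y(w)\|_2$. For $w\in W$ and $g=\nabla L(w;p)$, the point $w-g/\beta$ lies in $W'$. Therefore

$$L^*(p)\le L(w-g/\beta;p)\le L(w;p)-\frac{\|g\|_2^2}{2\beta},$$

which is (15).

### A.3. Unconstrained Outputs

Some authors require the surrogate and link to be defined on all of $\mathbb R^d$. Let $\pi$ be the Euclidean projection onto $W$, and put

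$$\tilde L_y(w)=\max_{v\in W}\big\{L_y(v)+\langle\nabla L_y(v),w-v\rangle\big\}+B\,\|w-\pi(w)\|_2.$$

This function is convex and equals $L_y$ on $W$. Taking $v=\pi(w)$ shows that $\tilde L_y(w)\ge L_y(\pi(w))$. Proposition 3 thus holds for $\tilde L$ with the links $\psi\circ\pi$, and Proposition 5 is the same under either convention.

## Appendix B. More Details on the Dimension

### B.1. Proof of Proposition 4

We use the Borsuk–Ulam theorem: if $d'\le d-1$, every continuous map $S^{d-1}\to\mathbb R^{d'}$ takes the same value at some pair of antipodal points (Matoušek, 2003).

Suppose that $(L,\psi)$ is calibrated on a convex set $W\subseteq\mathbb R^{d'}$ with $d'<d$. We do not assume that minimisers exist. If $x'\to x$, then $p_y(x')/p_y(x)\to1$ on the common support. Since the losses are nonnegative,

$$(1-o(1))\,L(w;p(x))\le L(w;p(x'))\le(1+o(1))\,L(w;p(x)),\tag{16}$$

uniformly in $w$. In particular, $x\mapsto L^*(p(x))$ is continuous.

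Fix $\varepsilon>0$. The open sets $U_w=\{x:L(w;p(x))<L^*(p(x))+\varepsilon\}$, for $w\in W$, cover the sphere. Take a finite subcover $U_{w^1},\dots,U_{w^J}$ with a subordinate partition of unity $\varphi_1,\dots,\varphi_J$, and put $f_\varepsilon(x)=\sum_l\varphi_l(x)w^l$. This map is continuous, and convexity gives

$$L(f_\varepsilon(x);p(x))<L^*(p(x))+\varepsilon\qquad\text{for all }x.$$

By the Borsuk–Ulam theorem, there is an $x_\varepsilon$ with $f_\varepsilon(x_\varepsilon)=f_\varepsilon(-x_\varepsilon)=:w_\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $x_\varepsilon$ converges to some $x$. By (16), the points $w_\varepsilon$ form a minimising sequence under both $p(x)$ and $p(-x)$. Calibration makes $\psi(w_\varepsilon)$ eventually optimal under both, a contradiction. ∎

### B.2. Label-Dependent Thresholds

Label-conditional coverage leads to one threshold for each label (Sadinle et al., 2019). The corresponding loss is

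$$\ell(\Gamma,y)=\mathbf 1\{y\notin\Gamma\}+\sum_{i\in\Gamma}\theta_i,\qquad0<\theta_1\le\dots\le\theta_n<1.$$

Let $M\le n$ be the largest integer with $\theta_1+\dots+\theta_M<1$. This is the largest number of labels that can exceed their thresholds at once.

**Proposition 6.** $\min\{M,n-1\}\le\operatorname{CCdim}(\ell)\le\min\{3M,n-1\}$.

*Proof.* For the upper bound we may assume $M<n$. Then $\theta_i\ge1/(M+1)$ for all $i>M$. Use (2) with $k=M+1$, and add $M$ outputs $v_1,\dots,v_M$ with loss $\sum_{i\le M}(v_i-\mathbf 1\{y=i\})^2$. Include a label $i\le M$ when $v_i>\theta_i$, and a label $i>M$ when $\hat p_i>\theta_i$. Along a minimising sequence, $v_i\to p_i$, and $\eta\to0$ by (15). By Propositions 1 and 2, every label with $p_i\ne\theta_i$ is eventually decided correctly.

For the lower bound, let $d=\min\{M,n-1\}$. For $x\in S^{d-1}$ and a sufficiently small $\varepsilon>0$, set $p_i(x)=\theta_i+\varepsilon x_i$ for $i\le d$, and give the remaining mass to label $n$. Any label with $x_i\ne0$ must be treated differently under $p(x)$ and $p(-x)$, so Proposition 4 applies. ∎
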